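# Time-Uniform Online Conformal Selection at the Optimal Cost in Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal selection picks candidates from a stream using one fixed calibration set, and never withdraws a selection. The OCS-ARC procedure of Liu, Xi, Vong and Wei controls the false discovery rate at each fixed time. Its guarantee does not cover data-dependent times, and we show that its power tends to zero. We give procedures for which the expected *supremum over all times* of the false discovery proportion is at most the nominal level, in finite samples, and we determine what this costs. For regular distributions and $n$ calibration points, the smallest attainable loss of power against the oracle, over all times $t\ge m$, is of order $m^{-1/2}+n^{-1}$. When $n/\sqrt m\to\infty$, it equals $(C^*+o(1))m^{-1/2}$ for an explicit constant $C^*$. A distribution-free procedure attains this constant, and no procedure improves on it, even with knowledge of the distribution.

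## Introduction

Screening campaigns must find good candidates using predictions in place of outcomes. *Conformal selection* (Jin and Candès 2023) does so with finite-sample control of the false discovery rate (FDR), whatever the predictor. Liu et al. (2025) carried it over to streams in which a waiting candidate may be reconsidered but a selection is final. This is the *Accept-to-Reject Changes* (ARC) setting. Their procedure, OCS-ARC, feeds conformal $p$-values to the online Benjamini–Hochberg (BH) procedure of Fischer, Xu and Ramdas (2024). Their main theorem states that the FDR is at most $q$ at each fixed time.

Two needs remain unmet:

- **The end of a campaign is rarely fixed in advance.** It may stop when enough compounds have been found, or because assay results disappoint. A fixed-time guarantee does not apply to the list held at that moment.
- **A campaign may run for a long time.** OCS-ARC spends a summable sequence of weights, and as a result makes only finitely many selections (Proposition 2).

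In this work we address both. We control the expected supremum of the false discovery proportion over the whole stream, known as the SupFDR. A simple waiting-list procedure, **OCS-W**, keeps it below $q$ under exchangeability (Theorem 3). For regular distributions, it has near-oracle power at all times after an initial wait (Theorem 5).

Our main result is the exact cost of SupFDR control. A refinement, **OCS-W+**, loses at most $(C^*+o(1))/\sqrt m+C/n$ in power at all times $t\ge m$ (Theorem 6). Neither the constant $C^*$ nor the order $1/n$ can be improved (Theorem 7). We also obtain SupFDR control for multivariate responses and for arbitrary time-varying thresholds.

## Preliminary

**Problem setup.** We have calibration data $(X_i,Y_i)_{i\le n}$. Test points $(X_{n+t},Y_{n+t})$, $t\ge1$, arrive one at a time, and the procedure never sees their responses. A point is *null* if $Y_i\le c(X_i)$, where $c$ is a known function, typically a constant. Let $N_i$ be the indicator of this event, and put $\mathcal H_t^1=\{j\le t:N_{n+j}=0\}$. For a selection set $\mathcal R_t\subseteq[t]=\{1,\dots,t\}$, and with $0/0=0$, define
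$$
\mathrm{FDP}_t=\frac{\sum_{j\in\mathcal R_t}N_{n+j}}{|\mathcal R_t|},\qquad
\mathrm{FDR}_t=\mathbb E\,\mathrm{FDP}_t,\qquad
\mathrm{Power}_t=\mathbb E\frac{|\mathcal R_t\cap\mathcal H^1_t|}{|\mathcal H^1_t|}.
$$

**Definition 1.** An *ARC procedure* is a nested sequence $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ in which $\mathcal R_t$ depends only on the calibration data, the first $t$ test covariates and independent randomness. Its SupFDR (Xu and Ramdas 2022) is $\mathbb E\sup_t\mathrm{FDP}_t$.

A bound on the SupFDR also bounds the FDR at every random time, including one that depends on the test responses.

**OCS-ARC.** Let $V$ be a pre-trained score that is nondecreasing in $y$. Write $V_i=V(X_i,Y_i)$ and $S_i=V(X_i,c(X_i))$, so that a small $S_i$ marks a promising candidate. With independent uniform variables $U_j$, OCS-ARC computes
$$
p_j=\frac{\#\{i\le n:V_i<S_{n+j}\}+U_j\,(1+\#\{i\le n:V_i=S_{n+j}\})}{n+1}.
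$$
It fixes weights $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$ and selects $\{j\le t:p_j\le k_t^*q\gamma_j\}$. Here $k_t^*$ is the largest $k$ for which at least $k$ indices $j\le t$ satisfy $p_j\le kq\gamma_j$.

**Proposition 2.** *For every $n$, every weight sequence and every data distribution, OCS-ARC almost surely makes finitely many selections. Hence $\mathrm{Power}_t\to0$ for i.i.d. data.*

The proof is in Appendix B.1.

## Method

OCS-W has three steps.

1. **Scoring.** Compute the scores $S_i$. Monotonicity of $V$ is not needed. Ties are broken by independent uniform marks.
2. **Calibration.** Choose one cutoff from the calibration data alone.
3. **Release.** Put the candidates below the cutoff on a waiting list, and select them once the list is long enough.

Let $S_{(1)}<\dots<S_{(n)}$ be the calibration scores, with $S_{(n+1)}=\infty$. Let $K_\ell$ count the nulls among the $\ell$ lowest. For a level $x\in(0,1)$, set
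$$
\tau_x=S_{(\hat\ell+1)},\qquad \hat\ell=\max\Big\{\ell\in[n]:\frac{1+K_\ell}{1+\ell}\le x\Big\},\tag{1}
$$
with $\tau_x=-\infty$ if no $\ell$ qualifies.

> **Algorithm 1: OCS-W.** Input: level $q\in(0,1)$ and list length $k\ge1$.
>
> 1. Compute $\tau=\tau_{q_k}$, where
> $$q_k=\frac{k\big(2kq+1-\sqrt{4kq(1-q)+1}\big)}{2(k+1)^2}=q-\sqrt{\frac{q(1-q)}k}+O(1/k).$$
> 2. At time $t$, let $A_t=\{j\le t:S_{n+j}<\tau\}$.
> 3. Output $\mathcal R_t=A_t$ if $|A_t|\ge k$, and $\mathcal R_t=\emptyset$ otherwise.

**Theoretical guarantee.** The first result strengthens fixed-time control to control of the supremum.

**Theorem 3.** *Suppose the calibration and test points form a finite or infinite exchangeable sequence. For all $n$, $k$ and $q$, OCS-W is an ARC procedure with $\mathrm{SupFDR}\le q$.*

The proof is in Appendix B.2.

To discuss power, let the data be i.i.d. from $P$, with a continuously distributed score. For the analysis only, we transform $S$ to be uniform on $[0,1]$. Put $\eta(u)=\mathbb P(N=1\mid S=u)$ and $\pi_1=\mathbb P(N=0)$. The cutoff $u$ has error rate and power
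$$
\theta(u)=\frac1u\int_0^u\eta,\qquad \beta(u)=\frac1{\pi_1}\int_0^u(1-\eta).
$$
We set $\theta(0)=0$, corresponding to the empty selection.

**Definition 4.** $P$ is *regular* if the following hold.

1. $\mathbb P(N=1\mid X)=\eta(S)$, and $\eta$ is nondecreasing.
2. $\theta(u^*)=q$ for some $u^*\in(0,1)$. The function $\eta$ is Lipschitz near $u^*$, and $\eta^*=\eta(u^*)$ lies in $(q,1)$.
3. Put $\beta^*=\beta(u^*)$ and $\kappa=\dfrac{\beta'(u^*)}{\theta'(u^*)}=\dfrac{u^*(1-\eta^*)}{\pi_1(\eta^*-q)}$. For some $a_0>0$ and all $u\in[0,1]$,
$$\beta(u)\le\beta^*+\kappa(\theta(u)-q)-a_0(u-u^*)^2.\tag{2}$$

The first condition says that the score ranks candidates correctly. The third says that the curve of power against error lies strictly below its tangent at $q$. If the curve rose above the tangent, randomizing between two cutoffs would beat $u^*$.

For regular $P$, every rule with $\mathrm{FDR}_t\le q$ has $\mathrm{Power}_t\le\beta^*+O(t^{-1/2})$, even if it is offline and knows $P$ (Lemma A5). So $\beta^*$ is the oracle power. Regularity is used only in statements about power.

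From now on, $a$ and $C$ are positive constants that depend only on $P$, the score and $q$. Their values may change from line to line.

**Theorem 5.** *Let $P$ be regular and $\epsilon>0$. For all $t\ge(1+\epsilon)k/u^*$, OCS-W satisfies*
$$
\mathrm{Power}_t\ge\beta^*-\kappa\sqrt{q(1-q)/k}-C_\epsilon\,(1/k+1/n),
$$
*where $C_\epsilon$ may also depend on $\epsilon$.*

The proof is in Appendix B.3.

**The optimal cost.** We measure a procedure by its worst loss of power from time $m$ onward,
$$
\Delta_m=\sup_{t\ge m}\,(\beta^*-\mathrm{Power}_t).
$$
The optimal constant will be
$$
C^*=\kappa\,\sigma\sqrt{\frac{2}{\pi u^*}},\qquad\text{where }\ \sigma^2=\frac1{u^*}\int_0^{u^*}\eta(1-\eta).
$$

The FDP of the list fluctuates for two reasons. The scores on the list vary, which we can observe. The labels also vary given the scores, which we cannot. OCS-W pays for both sources, whereas the next procedure cancels the first. It sets the cutoff slightly low, keeps a reserve of borderline candidates, and admits just enough of them to hold the predicted FDP steady.

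The procedure needs an estimate $h$ of $\mathbb P(N=1\mid S)$ with values in $[0,1]$. From $n'$ points we take the $\lceil\sqrt{n'}\rceil$-nearest-neighbour average. Its expected squared $L^2(P)$ error tends to zero for every continuously distributed score (Stone 1977). Below, to *abstain* is to output $\emptyset$ at all times.

> **Algorithm 2: OCS-W+.** Input: level $q\in(0,1)$ and start time $m$.
>
> 1. Replace $m$ by $\min(m,n^3)$. Put $\delta=m^{-0.45}$, $w=m^{-0.1}$ and $\omega=m^{-0.52}$. Abstain if $\min(m,n)<3$ or $\delta\ge q$. Take three disjoint calibration folds of size $n'=\lfloor n/3\rfloor$.
> 2. On fold 1, compute $\tau=\tau_{q-\delta}$ by (1).
> 3. On fold 2, fit $h$, and let $\tau^+$ be the $\lceil wn'\rceil$-th smallest score above $\tau$ (or $\infty$ if there is none). Call a point *main* if $S<\tau$, and *reserve* if $\tau\le S<\tau^+$.
> 4. On fold 3, let $\ell$ be the smaller of the numbers of main and reserve points. Abstain if $\ell=0$. Let $\hat\theta$ and $\hat\theta^+$ be the null fractions of the two groups, and put $\varepsilon=\sqrt{(\log m)/\ell}$. Set $\hat d=(\hat\theta^+-\hat\theta)_++2\varepsilon$. Let $\hat v$ be $\varepsilon$ plus the average of $(N-h(S))^2$ over the main points.
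> 5. Select nothing before time $m$. Let $A_t$ be the set of main test points up to time $t$, and put $r_t=|A_t|$, $k=r_m$ and
> $$b=\sqrt{\frac{2\hat v}{\pi k}}+\frac3k+2\sqrt{\frac wk}+\omega+\frac1m .$$
> Abstain if $k=0$ or $b>\delta$.
> 6. Let $\bar h_r$ be the average of $h(S)$ over the first $r$ main test points. For $t\ge m$, put
> $$z_t=r_t(\delta-b+\bar h_k-\bar h_{r_t}),\qquad y_t=\Big\lfloor\max_{m\le s\le t}z_s/\hat d\Big\rfloor .$$
> 7. Check that $y_t\hat d\le z_t+\omega r_t$, that $y_t\le wr_t$, and that at least $y_t$ reserve test points have arrived. If so, let $\mathcal R_t$ be $A_t$ together with the first $y_t$ reserve test points. Otherwise let $\mathcal R_t=\mathcal R_{t-1}$.

**Theorem 6.** *Let the data be i.i.d. from $P$.*

*(a) For all $P$, $n$, $m$ and $q$, OCS-W+ is an ARC procedure with $\mathrm{SupFDR}\le q$.*

*(b) If $P$ is regular, then*
$$\Delta_m\le\frac{C^*+o(1)}{\sqrt m}+\frac Cn,$$
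*where $o(1)\to0$ as $m\to\infty$, uniformly in $n$.*

The proof is in Appendix B.4. The next theorem, proved in Appendix B.5, shows that both terms are necessary.

**Theorem 7.** *Let $P$ be regular.*

*(a) Every ARC procedure with $\mathrm{SupFDR}\le q$ under $P$ has $\Delta_m\ge(C^*-o(1))/\sqrt m$. The $o(1)$ is uniform over $n$ and over procedures, which may depend on $P$.*

*(b) Every procedure with $\mathrm{FDR}_t\le q$ for all $t$ and all i.i.d. distributions has $\Delta_m\ge a/n$ under $P$, for all $m$ and $n$.*

**Corollary 8.** *Fix a regular $P$, and consider the ARC procedures that control the SupFDR at level $q$ for all i.i.d. distributions. The infimum of $\Delta_m$ over these procedures is $\Theta(m^{-1/2}+n^{-1})$. It equals $(C^*+o(1))/\sqrt m$ when $m\to\infty$ and $n/\sqrt m\to\infty$.*

This combines Theorems 6 and 7. Bounded $m$ is covered because $\Delta_m$ is nonincreasing in $m$.

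**Remark 9.** The term $m^{-1/2}$ is due entirely to the supremum. For i.i.d. data, selecting every candidate below $\tau_q$ on arrival gives $\mathrm{FDR}_t\le q$, by Lemma A1. For regular $P$ its power is at least $\beta^*-C/n-(1-\pi_1)^t$, by Lemma A4.

**Remark 10.** Our procedures begin by waiting, so OCS-ARC can select more at very early times. Liu et al. also prove their fixed-time bound under a conditional form of exchangeability. That condition is weaker than the joint exchangeability we assume.

**Extension to multivariate responses and varying thresholds.** The responses enter Algorithms 1 and 2 only through $N_i$. Theorems 3 and 5–7 therefore hold unchanged for a vector response and a target region $R$, with $N_i=\mathbf 1\{Y_i\notin R\}$.

Liu et al. also allow a different threshold $c_j$ for each test point. For that setting, let $V$ be nondecreasing in $y$, and define
$$
\tilde p_j=\frac{1+\#\{i\le n:V_i\le V(X_{n+j},c_j)\}}{n+1},\qquad G_t(\alpha)=\frac{\#\{j\le t:\tilde p_j\le\alpha\}}t .
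$$
Fix $m\ge1$ and $\alpha_0\in(0,1)$. Put $\lambda=1+4\sqrt{(1/m+1/n)/\alpha_0}$, and fix $q'\in(0,q/\lambda)$.

Let $\hat\alpha_t$ be the largest multiple $\alpha$ of $1/(n+1)$ with $\alpha\le q'G_t(\alpha)$. This is the cutoff of offline conformal selection at level $q'$. Put $\alpha_t=\max_{m\le s\le t}\hat\alpha_s$.

Select nothing before time $m$. Afterwards, set $\mathcal R_t=\{j\le t:\tilde p_j\le\alpha_t\}$ if $\alpha_t\ge\alpha_0$ and $\lambda\alpha_t\le qG_t(\alpha_t)$. Otherwise set $\mathcal R_t=\mathcal R_{t-1}$.

**Theorem 11.** *Let the data be exchangeable, and let the thresholds be arbitrary, possibly data-dependent. This is an ARC procedure with $\mathrm{SupFDR}\le q$. Moreover, $\mathcal R_t$ contains the offline selection at level $q'$ at every time $t\ge m$ for which $\alpha_t\ge\alpha_0$ and*
$$\max_{m\le s\le t}\|G_s-G_t\|_\infty\le\alpha_0(1/q'-\lambda/q).$$

The proof is in Appendix B.6. We make no optimality claim for this extension.

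## Numerical Example

We report closed-form calculations and no experiments.

Take $q=0.1$. For positively dependent null $p$-values, online BH at level $\alpha$ has SupFDR at most $\alpha(1+\log(1/\alpha))$, and this is sharp as $\alpha\to0$ (Fischer, Xu and Ramdas 2024). Bringing that bound down to $0.1$ requires $\alpha\approx0.02$. OCS-W operates at $q_k\approx0.073$ for $k=100$, and at $q_k\approx0.091$ for $k=1000$.

Now let $\eta(u)=u$. Then $u^*=0.2$, $\beta^*=0.36$ and $\kappa=3.2$, and (2) holds with equality for $a_0=1$. We find $\sigma^2\approx0.087$ and $C^*\approx1.68$. For large $n$, the best power that can be sustained from time $m$ onward is thus about $0.36-1.68/\sqrt m$. The power of OCS-ARC tends to $0$.

With $k\approx u^*m$, Theorem 5 gives OCS-W a constant of about $2.15$. We recommend OCS-W in practice, because the exponents in OCS-W+ were chosen for the proof and require very large $m$.

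## Related work

The closest work is Liu et al. (2025), which builds on Jin and Candès (2023) and Fischer, Xu and Ramdas (2024). Sun et al. (2026) extend it to hierarchical streams, again with summable weights. Lu et al. (2025), Humbert et al. (2025) and Gu et al. (2026) study online selection with label feedback, which we do not have.

Xu and Ramdas (2022) introduced the SupFDR, together with guarantees that begin after an initial number of discoveries. Online e-BH controls the SupFDR for arbitrarily dependent e-values (Fischer, Xu and Ramdas 2024), and Xu, Fischer and Ramdas (2026) improve that procedure. To our knowledge, the optimal power under SupFDR control has not been determined before. High-probability FDP envelopes (Meah, Blanchard and Roquain 2023; Song, Jin and Candès 2026) address a different criterion. Our oracle is the local-FDR rule of Sun and Cai (2007).

Cutoffs close to (1) are used in selective prediction (Wang et al. 2025; Angelopoulos 2026). Our analysis of (1) adapts the backward supermartingale argument of Barber and Candès (2015) and Weinstein, Barber and Candès (2017), with one factor for nulls and another for non-nulls. Theorem 11 uses the joint law of conformal ranks studied by Gazin, Blanchard and Roquain (2024).

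## Conclusion

Irreversible conformal selection can control the expected supremum of the FDP at the nominal level while keeping near-oracle power indefinitely. The unavoidable cost has two parts: $C^*/\sqrt m$ for the unseen labels, and order $1/n$ for calibration. The optimal cost under arbitrary time-varying thresholds remains open.

## Appendix A. Auxiliary lemmas

We use the DKW inequality in the following form: an empirical distribution function based on $n$ i.i.d. points has uniform error above $z$ with probability at most $2e^{-2nz^2}$ (Massart 1990). A bar with subscript $r$ denotes the average of the first $r$ terms.

### A.1 Validity of the cutoff

**Lemma A1.** *Let the $n$ calibration points and $T$ test points be exchangeable. Let $K'$ and $J'$ count the null and non-null test points below $\tau_x$. Then*
$$\mathbb E\frac{K'}{K'+J'+1}\le x .$$
*For i.i.d. data, let $\vartheta$ be the probability, given the calibration data, that a new point below $\tau_x$ is null. Set $\vartheta=0$ if that region has probability zero. Then $\mathbb E\vartheta\le x$.*

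*Proof.* Condition on the pooled points, sorted by score. The calibration set is then a uniformly random subset of size $n$. In this proof, $K_i,J_i$ count the null and non-null calibration points among the lowest $i$ pooled points, and $K_i',J_i'$ are the corresponding test counts. Put
$$
M_i=\frac{K_i'}{1+K_i}\cdot\frac{J_i}{1+J_i'} .
$$
Let $\mathcal F_i$ be generated by these counts at all indices $\ge i$. Given $\mathcal F_i$, all assignments of the lowest $i$ points with the given counts are equally likely.

Suppose point $i$ is null. Passing from $i$ to $i-1$ leaves the second factor unchanged. The first factor has conditional mean
$$
\frac{K_i'}{K_i+K_i'}\Big(\mathbf 1\{K_i>0\}+\frac{K_i'-1}{K_i+1}\Big)\le\frac{K_i'}{K_i+1}.
$$
The non-null case is symmetric. So $M_i$ is a supermartingale as $i$ decreases.

At $i=n+T$, the probability of the counts is proportional to $1/(K_i!\,K_i'!\,J_i!\,J_i'!)$. Multiplying it by $M_i$ gives the probability of the counts $(K_i+1,K_i'-1,J_i-1,J_i'+1)$. Hence $\mathbb EM_{n+T}\le1$.

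Stop at the largest $i$ with $1+K_i\le x(1+K_i+J_i)$, or at $0$ if there is none. The lowest $i$ points are then exactly those below $\tau_x$. If $i>0$, then $J_i/(1+K_i)\ge(1-x)/x$. Optional stopping therefore gives
$$\mathbb E\frac{K'}{1+J'}\le\frac x{1-x}.$$
Jensen's inequality for the increasing concave function $z/(1+z)$ proves the first claim. The second follows by letting $T\to\infty$ and using the strong law and Fatou's lemma. ∎

### A.2 Two maximal inequalities

**Lemma A2** (Dubins and Schwarz 1988). *A square-integrable martingale with $M_0=0$ satisfies $\mathbb E\max_{0\le i\le p}M_i\le(\mathbb EM_p^2)^{1/2}$. Consequently, centred i.i.d. variables $\xi_i$ of variance $v$ satisfy $\mathbb E\sup_{r\ge k}(\bar\xi_r)_+\le\sqrt{v/k}$.*

*Proof.* The process $L_i=\max_{j\le i}M_j-M_i$ satisfies $L_i=(L_{i-1}-(M_i-M_{i-1}))_+$. By induction, $\mathbb EL_p^2\le\mathbb EM_p^2$. Also $\mathbb EL_p=\mathbb E\max_iM_i$, which proves the first claim. For the second, apply the first to the martingale $0,\bar\xi_p,\bar\xi_{p-1},\dots,\bar\xi_k$ and let $p\to\infty$. ∎

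**Lemma A3.** *Let the $\xi_i$ be i.i.d. and centred, with variance $v$ and $|\xi_i|\le B$. Then*
$$\mathbb E\sup_{r\ge k}\bar\xi_r\le\sqrt{\frac{2v}{\pi k}}+\frac{4B}{3k}.$$

*Proof.* We may assume $v>0$. Write $\Sigma=k\bar\xi_k$. For $x>0$, put $\gamma=x/(v/2+Bx/3)$. Bernstein's bound gives
$$\log\mathbb Ee^{\gamma\xi_1}\le\frac{\gamma^2v}{2(1-\gamma B/3)}=\gamma x .$$
Let $E$ be an independent standard exponential variable. Ville's inequality for the terms after $k$ yields
$$
\mathbb P\Big(\sup_{r\ge k}\bar\xi_r>x\ \Big|\ \Sigma\Big)\le\min\{1,e^{\gamma(\Sigma-kx)}\}=\mathbb P(\Sigma+E/\gamma\ge kx\mid\Sigma).
$$
Solving a quadratic shows that the last event is $\{x\le\varphi(\Sigma+BE/3,E)\}$, where
$$\varphi(y,E)=\frac{y+\sqrt{y^2+2kvE}}{2k}.$$
Integrating over $x$ gives $\mathbb E\sup_{r\ge k}\bar\xi_r\le\mathbb E\varphi(\Sigma+BE/3,E)$.

The function $\varphi$ is $(1/k)$-Lipschitz in $y$. By Goldstein (2010), the Wasserstein-1 distance between a sum of $k$ centred i.i.d. variables and $\mathcal N(0,kv)$ is at most $\mathbb E|\xi_1|^3/v$. Here that is at most $B$. With $Z$ standard normal and independent of $E$, the bound is therefore at most
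$$
\mathbb E\varphi(\sqrt{kv}\,Z,E)+\frac{4B}{3k}=\frac12\sqrt{\frac vk}\;\mathbb E\sqrt{Z^2+2E}+\frac{4B}{3k}.
$$
Finally, $Z^2+2E$ is $\chi^2_3$, and its square root has mean $2\sqrt{2/\pi}$. ∎

### A.3 Power of the cutoff

On the uniform scale we identify the cutoffs $-\infty$ and $\infty$ with $0$ and $1$. For regular $P$, the derivative $\theta'$ is positive and Lipschitz near $u^*$. So for $x$ near $q$, the equation $\theta(u_x)=x$ has a solution near $u^*$, and
$$\beta(u_x)=\beta^*-\kappa(q-x)+O((q-x)^2).$$

**Lemma A4.** *Let $P$ be regular. Uniformly for $x\le q$ close enough to $q$, and for all $z>0$,*
$$\mathbb P(|\tau_x-u_x|>z+C/n)\le4e^{-anz^2},$$
$$\mathbb E\beta(\tau_x)\ge\beta^*-\kappa(q-x)-C(q-x)^2-C/n .$$

*Proof.* Let $K(u)$ and $J(u)$ count the null and non-null calibration scores strictly below $u$. Write their means as $nF_0(u)$ and $nF_1(u)$. By DKW, the error
$$d=\|K/n-F_0\|_\infty+\|J/n-F_1\|_\infty$$
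satisfies $\mathbb P(d>z)\le4e^{-nz^2/2}$.

Put $Q=(1-x)K-xJ$ and $F=(1-x)F_0-xF_1$, so that $\|Q/n-F\|_\infty\le d$. Then $\tau=\tau_x$ is the largest $u\in[0,1]$ with $Q(u)\le x-1$, or $0$ if there is none. Since $Q$ jumps by at most $1$, we have $|Q(\tau)|\le2$ unless $\tau=1$.

The function $F$ is convex and vanishes at $u_x$. Its slope $\eta-x$ is at least $a$ on a fixed neighbourhood of $u_x$. Since $F(\tau)\le d$, we get $\tau\le u_x+d/a$. Conversely, the point $u=u_x-(d+1/n)/a$ satisfies $Q(u)\le-1$ whenever it lies in that neighbourhood. Thus $|\tau-u_x|\le C(d+1/n)$ in all cases. This proves the tail bound and gives $\mathbb E(\tau-u_x)^2\le C/n$.

Next we bound the bias. Fix $u_1<u^*$ with $F_0(u_1),F_1(u_1)>0$, and restrict $x$ so that $u_x-u_1\ge a$. As $u$ decreases from $1$ to $u_1$, both $K(u)/F_0(u)$ and $J(u)/F_1(u)$ are bounded martingales for the filtration $\sigma(K(s),J(s):s\ge u)$. They are right-continuous in this direction of time, and $\tau'=\max(\tau,u_1)$ is a stopping time. Hence $K(\tau')/(nF_0(\tau'))$ has mean $1$, and
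$$
\mathbb E\Big[\frac{K(\tau')}n-F_0(\tau')\Big]
=\mathbb E\Big[\Big(\frac{K(\tau')}{nF_0(\tau')}-1\Big)\big(F_0(\tau')-F_0(u_x)\big)\Big].
$$
The absolute value of the right side is at most $C\,\mathbb E[d(d+1/n)]=O(1/n)$. The same argument applies to $J$.

The event $\tau\notin(u_1,1)$ has exponentially small probability, so $\mathbb EQ(\tau')=O(1)$. It follows that $\mathbb EF(\tau')=O(1/n)$, and then $\mathbb EF(\tau)=O(1/n)$.

Both $F$ and $\beta$ differ from their tangents at $u_x$ by $O((u-u_x)^2)$ on $[0,1]$. Applied to $F$, this gives $\mathbb E\tau-u_x=O(1/n)$. Applied to $\beta$, it then gives $\mathbb E\beta(\tau)=\beta(u_x)+O(1/n)$. ∎

### A.4 An oracle inequality

Let $P$ be regular. Let $\mathcal G$ be generated by the calibration data, all test covariates and the randomness of the procedure. Given $\mathcal G$, the test labels are independent Bernoulli variables with means $\eta_j=\eta(S_{n+j})$.

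For a $\mathcal G$-measurable set $\mathcal R_t\subseteq[t]$, let $e_t$ and $v_t$ be the averages of $\eta_j$ and $\eta_j(1-\eta_j)$ over $\mathcal R_t$. Both are zero if the set is empty. Then $\mathrm{FDR}_t=\mathbb Ee_t$. Put
$$
\rho_t=\frac{|\mathcal R_t|}t,\qquad \Pi_t=\frac{|\mathcal R_t\cap\mathcal H_t^1|}{t\pi_1},\qquad D_t=(\rho_t-u^*)^2+(e_t-q)^2+(v_t-\sigma^2)^2 .
$$
With $\hat\beta_t=|\mathcal R_t\cap\mathcal H^1_t|/|\mathcal H^1_t|$, the Cauchy–Schwarz inequality gives
$$
|\mathbb E\Pi_t-\mathrm{Power}_t|=\Big|\mathbb E\Big[(\hat\beta_t-\beta^*)\Big(\frac{|\mathcal H_t^1|}{t\pi_1}-1\Big)\Big]\Big|\le\frac{C\|\hat\beta_t-\beta^*\|_2}{\sqrt t}.\tag{3}
$$

**Lemma A5.** *We have $\mathbb E\Pi_t\le\beta^*+\kappa(\mathrm{FDR}_t-q)+C/t$. If $\mathrm{FDR}_t\le q$, then also*
$$\mathbb ED_t\le C(\beta^*-\mathrm{Power}_t)+o(1),$$
*where $o(1)\to0$ as $t\to\infty$, uniformly over procedures and over $n$.*

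*Proof.* For $\rho\in\{0,1/t,\dots,1\}$, let $\theta_t(\rho)$ be the average of $\eta_j$ over the $\rho t$ lowest-scoring of the first $t$ test points, with $\theta_t(0)=0$. Then $g_t=e_t-\theta_t(\rho_t)\ge0$. Define
$$\Psi_t(\rho)=\rho/\pi_1-(\rho/\pi_1+\kappa)\theta_t(\rho).$$
The same expression with $\theta$ in place of $\theta_t$ is $\Psi=\beta-\kappa\theta$. We have
$$
\mathbb E[\Pi_t\mid\mathcal G]-\kappa e_t\le\Psi_t(\rho_t)-\kappa g_t.\tag{4}
$$

Put $\nu(z)=t^{-1}\sum_{j\le t}(z-\eta_j)_+-\mathbb E(z-\eta(S))_+$. Then $\nu(0)=0$ and $\mathbb E\nu(z)=0$. Moreover $\nu$ is $d$-Lipschitz, where $d$ is now the uniform error of the empirical distribution function of the $\eta_j$. DKW gives $\mathbb Ed^2\le1/t$.

For every $z$, we have $\rho\theta_t(\rho)\ge\rho z-t^{-1}\sum_j(z-\eta_j)_+$. At $z=\eta(\rho)$, the population version of this inequality is an equality. Hence, for $\rho>0$,
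$$\Psi_t(\rho)-\Psi(\rho)\le(1/\pi_1+\kappa/\rho)\,\nu(\eta(\rho)).$$
With $A=1/\pi_1+\kappa/u^*$, we claim that for every $\rho$,
$$
\Psi_t(\rho)\le\Psi(u^*)-\frac{a_0}2(\rho-u^*)^2+A\nu(\eta^*)+Cd\,|\rho-u^*|.\tag{5}
$$
Put $\rho_0=\min(u^*,\pi_1a_0u^{*2})/2$.

- For $\rho\ge\rho_0$, the claim follows from the preceding display, (2), and the bound $|\eta(\rho)-\eta^*|\le C|\rho-u^*|$.
- For $\rho<\rho_0$, we have $\Psi_t(\rho)\le a_0u^{*2}/2$, while (2) at $u=0$ gives $\Psi(u^*)\ge a_0u^{*2}$. The last two terms of (5) have a nonnegative sum once $C\ge2A/u^*$.

Now use $Cd|\rho-u^*|\le a_0(\rho-u^*)^2/4+C^2d^2/a_0$ in (5), and take expectations in (4). This gives
$$
\mathbb E\Pi_t+a\,\mathbb E[(\rho_t-u^*)^2+g_t]\le\beta^*+\kappa(\mathrm{FDR}_t-q)+C/t,\tag{6}
$$
which proves the first assertion.

For the second, replace $\mathcal R_t$ by the lowest-scoring set of the same size. This increases none of the sorted values $\eta_j$, and $z(1-z)$ is 1-Lipschitz on $[0,1]$. So it changes each of $e_t$ and $v_t$ by at most $g_t$.

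By the uniform law of large numbers, the two averages over lowest-scoring sets converge to their population versions, uniformly in $\rho\ge u^*/2$. Those limits are Lipschitz in $\rho$ on this range. Therefore
$$|e_t-q|+|v_t-\sigma^2|\le2g_t+C|\rho_t-u^*|+\epsilon_t,$$
where $\epsilon_t$ is a bounded function of the test scores that tends to $0$ almost surely. For $\rho_t<u^*/2$, the same bound holds by enlarging $C$. Squaring, and using $g_t^2\le g_t$, (6) and (3), finishes the proof. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Proposition 2

Since $p_j\ge U_j/(n+1)$, the number of indices with $p_j\le kq\gamma_j$ is at most
$$W_k=\sum_{j\ge1}\mathbf 1\{U_j\le(n+1)k\gamma_j\}.$$
Its mean $\mu_k$ is finite. By dominated convergence, $\mu_k/k=\sum_j\min\{1/k,(n+1)\gamma_j\}\to0$. The Chernoff bound $\mathbb P(W_k\ge k)\le e^{(e-1)\mu_k-k}$ is therefore summable in $k$.

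By the Borel–Cantelli lemma, $k^*=\sup_tk_t^*$ is finite almost surely. Hence $|\mathcal R_t|\le W_{k^*}<\infty$ for all $t$. The statement on power follows by bounded convergence. ∎

### B.2 Proof of Theorem 3

The sets are nested by construction. By monotone convergence, it suffices to treat a finite horizon $T$. Let $\Theta$ be the null fraction of $A_T$ if $|A_T|\ge k$, and let $\Theta=0$ otherwise. Lemma A1 gives
$$\mathbb E\Theta\le(1+1/k)\,q_k=:y.$$

Condition on the calibration data and the unordered test data, and suppose $|A_T|\ge k$. The members of $A_T$ arrive in uniformly random order. So their running null fractions $\bar N_r$, for $r=|A_T|,\dots,k$, form a martingale that starts at $\Theta$. Its last term has variance at most $\Theta(1-\Theta)/k$. By Lemma A2, the conditional mean of $\max_t\mathrm{FDP}_t$ is at most $f(\Theta)$, where
$$f(z)=z+\sqrt{z(1-z)/k}.$$
This bound also holds when $|A_T|<k$, since nothing is then selected.

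The function $f$ is concave and $f(0)=0$. Solving a quadratic shows that $y$ is the smallest solution of $f(y)=q$. Hence $\mathrm{SupFDR}\le f(\mathbb E\Theta)\le q$. ∎

### B.3 Proof of Theorem 5

By enlarging $C_\epsilon$, we may assume that $k$ is large enough for Lemma A4 to apply at $x=q_k$. Given $\tau$ and the test labels, each non-null test point lies below $\tau$ with probability $\beta(\tau)$. Therefore
$$
\mathbb E\frac{|A_t\cap\mathcal H_t^1|}{|\mathcal H_t^1|}\ge\mathbb E\beta(\tau)-(1-\pi_1)^t.\tag{7}
$$

Waiting costs at most $\mathbb P(|A_t|<k)$. For large $k$, Lemma A4 gives $\tau\ge u^*(1+\epsilon/2)/(1+\epsilon)$ outside an event of probability at most $C_\epsilon/n$. For such $\tau$, the count $|A_t|$ is binomial with mean at least $(1+\epsilon/2)k$. By Chebyshev's inequality, it falls below $k$ with probability at most $C_\epsilon/k$.

The result now follows from (7), Lemma A4 and the expansion of $q_k$. ∎

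### B.4 Proof of Theorem 6

**Part (a).** Unless the procedure abstains, $z_m=k(\delta-b)\ge0$. So $y_t$ is nonnegative and nondecreasing, and the sets are nested.

Given the calibration data, let $\vartheta$ and $\vartheta^+$ be the null probabilities of a main and a reserve point. Let $v$ be the mean of $(N-h(S))^2$ for a main point. Call the calibration *bad* if $\ell>0$ and either $\vartheta^+-\vartheta>\hat d$ or $v>\hat v$. Condition on folds 1 and 2 and on the types (main, reserve or neither) of the points in fold 3. Three applications of Hoeffding's inequality show that the calibration is bad with probability at most $3e^{-2\ell\varepsilon^2}=3/m^2\le1/m$.

Now condition on a calibration set that is not bad and on the types of all test points, and suppose that the procedure does not abstain. Then $k$ and $b$ are fixed, and the main and reserve test points form two independent i.i.d. sequences. Let $\bar N_r$ be the null fraction of the first $r$ main points. Let $Z_y$ be the number of nulls among the first $y$ reserve points, minus $y\vartheta^+$.

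A set released in step 7, with $r=r_t$ and $y=y_t$, has
$$
\begin{aligned}
\mathrm{FDP}_t&=\bar N_r+\frac y{r+y}(\vartheta^+-\bar N_r)+\frac{Z_y}{r+y}\\
&\le\bar N_r+\frac{y\hat d}r+w(\vartheta-\bar N_r)_++\frac{(Z_y)_+}r .
\end{aligned}
$$
Step 7 ensures that $y\hat d/r\le\delta-b+\omega+\bar h_k-\bar h_r$. Thus every released set has FDP at most
$$
\Omega=\sup_{r\ge k}(\bar N_r-\bar h_r)+\bar h_k+\delta-b+\omega+w\sup_{r\ge k}(\vartheta-\bar N_r)_++\sup_{r\ge k,\ y\le wr}\frac{(Z_y)_+}r .
$$
Since $\Omega\ge\bar N_k\ge0$, it also bounds the FDP of the empty set.

The centred variables $N-h(S)$ are bounded by $2$ and have variance at most $\hat v$. By Lemma A3, the first two terms of $\Omega$ have total mean at most
$$\vartheta+\sqrt{2\hat v/(\pi k)}+8/(3k).$$
By Lemma A2, the term with coefficient $w$ has mean at most $w/(2\sqrt k)$. The last term is at most
$$\frac1k\max_{y<wk}(Z_y)_++w\sup_{y\ge wk}\frac{(Z_y)_+}y,$$
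and by Lemma A2 its mean is at most $\sqrt{w/k}$.

By the definition of $b$, the conditional mean of $\sup_t\mathrm{FDP}_t$ is therefore at most $\vartheta+\delta-1/m$. This quantity is nonnegative, so the bound also holds under abstention. Lemma A1 gives $\mathbb E\vartheta\le q-\delta$. Adding the probability of a bad calibration,
$$\mathrm{SupFDR}\le(q-\delta)+\delta-1/m+1/m=q.$$

**Part (b).** It suffices to treat $n\ge m^{1/3}$. Otherwise the algorithm runs with start time $n^3$, and that case gives $\Delta_m\le\Delta_{n^3}\le C/n$.

Fix $t\ge m$. Call an event *negligible* if its probability is $o(m^{-1/2})$, uniformly in $t\ge m$ and $n\ge m^{1/3}$. Note that $n'w^2$ and $m\delta^2$ grow at least as positive powers of $m$. The following statements hold outside a negligible event.

1. By Lemma A4, $|\tau-u^*|\le w$. By binomial Chernoff bounds, $w/2\le\tau^+-\tau\le2w$ and $\ell\ge n'w/4$. In particular, $\varepsilon=O(w)$.
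2. By Hoeffding's inequality on fold 3 and the Lipschitz condition, $\hat d=\eta^*-q+O(w)$ and $\hat v\le\sigma^2+Cw+C\|h-\eta\|_2^2$.
3. By Chernoff bounds, each of $k/(mu^*)$, $r_t/(tu^*)$ and $|\mathcal H_t^1|/(t\pi_1)$ is $1+O(w)$, and at least $wt/4$ reserve points have arrived by time $t$. Consequently $b=O(m^{-1/2})\le\delta/4$, and the procedure does not abstain.
4. By Hoeffding's inequality, $\bar h_k$ and $\bar h_{r_t}$ are within $\delta/8$ of their common conditional mean. Hence $\delta/2\le z_t/r_t\le2\delta$.

We next show that step 7 releases its set at time $t$. Condition on the calibration data, the test types and the first $k$ main points. Suppose that $b\le\delta/4$ and that $\bar h_k$ is as in statement 4. Each later main point increases $z$ by
$$\zeta=\delta-b+\bar h_k-h(S).$$
These increments are i.i.d., have mean at least $\delta/2$, and lie in an interval of length $1$. Hoeffding's lemma gives $\mathbb Ee^{-4\delta\zeta}\le1$. Ville's inequality, applied to the increments in reverse order, gives
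$$
\mathbb P\Big(\max_{m\le s\le t}z_s>z_t+\omega r_t\Big)\le e^{-4\delta\omega r_t}.
$$
Under statement 3 this is at most $e^{-am^{0.03}}$, so the event is negligible.

Outside this event, the first check in step 7 passes and $a\delta t\le y_t\le C\delta t$. The other two checks pass because $\delta=o(w)$.

Given the calibration data and the types, $y_t$ is independent of the reserve labels. By Hoeffding's inequality, the selected reserve points include at least $y_t(1-\eta^*-Cw)$ non-nulls, outside a further negligible event. Since $y_t\ge z_t/\hat d-1$, their contribution to $|\mathcal R_t\cap\mathcal H_t^1|/|\mathcal H^1_t|$ is at least
$$
(1-Cw)\,\kappa\,\frac{z_t}{r_t}\ \ge\ \kappa(\delta-b+\bar h_k-\bar h_{r_t})-Cw\delta .
$$

We now take expectations, using three facts.

- We have $w\delta=o(m^{-1/2})$.
- The bounded variable $(\bar h_k-\bar h_{r_t})\mathbf 1\{k\ge1\}$ has mean zero. Removing a negligible event changes its mean by $o(m^{-1/2})$.
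- By statements 2 and 3 and the consistency of $h$, the expectation of $\kappa b$ outside the negligible event is at most $(C^*+o(1))/\sqrt m$.

So the reserve points contribute at least $\kappa\delta-(C^*+o(1))/\sqrt m$ to the power.

By (7), Lemma A4 and $\delta^2=o(m^{-1/2})$, the main points contribute at least $\beta^*-\kappa\delta-C/n-o(m^{-1/2})$. Adding the two contributions proves the claim. ∎

### B.5 Proof of Theorem 7

We use the notation of Appendix A.4.

**Part (a).** Suppose the claim fails. Then there are $\epsilon>0$, a sequence $m\to\infty$, and procedures with $\mathrm{SupFDR}\le q$ and $\Delta_m\le(C^*-\epsilon)/\sqrt m$.

Fix $1=s_1<\dots<s_p$, and put $t_i=\lceil s_im\rceil$. By Lemma A5, $D_{t_i}\to0$ in probability. Hence $\hat\beta_{t_i}\to\beta^*$ in probability, by the law of large numbers. Combining (3) with Lemma A5 gives
$$
\Delta_m\ge\kappa(q-\mathrm{FDR}_{t_i})-o(m^{-1/2}).\tag{8}
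$$

Put $\xi_i=\sqrt m\,(\mathrm{FDP}_{t_i}-e_{t_i})$. Given $\mathcal G$, the vector $\xi$ is a sum of independent centred terms. With probability tending to one, these terms are uniformly $O(m^{-1/2})$. Because the selection sets are nested, for $i\le l$ we have
$$
\operatorname{Cov}(\xi_i,\xi_l\mid\mathcal G)=\frac{m\,v_{t_i}}{|\mathcal R_{t_l}|}\longrightarrow\frac{\sigma^2}{u^*s_l}\quad\text{in probability}.
$$
The limit is the covariance of $\Gamma_i=\sigma W(1/s_i)/\sqrt{u^*}$, where $W$ is a standard Brownian motion. By Lindeberg's theorem and the convergence of second moments, the Wasserstein-1 distance between the conditional law of $\xi$ and the law of $\Gamma$ tends to zero in probability.

Let $\lambda_i$ be the probability that $\Gamma_i$ is the largest coordinate of $\Gamma$. For every $x\in\mathbb R^p$, evaluating at that coordinate gives
$$\mathbb E\max_i(x_i+\Gamma_i)\ge\sum_i\lambda_ix_i+\mathbb E\max_i\Gamma_i .$$
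The map $\xi\mapsto\max_i(x_i+\xi_i)$ is 1-Lipschitz for every $x$. Taking $x_i=\sqrt m\,e_{t_i}$, we obtain
$$
\sqrt m\,\Big(\mathbb E\big[\max_i\mathrm{FDP}_{t_i}\mid\mathcal G\big]-\sum_i\lambda_ie_{t_i}\Big)\ge\mathbb E\max_i\Gamma_i-o_P(1).
$$
The left side is always nonnegative. Fatou's lemma and $\mathrm{SupFDR}\le q$ therefore give
$$\liminf_m\sqrt m\,\Big(q-\sum_i\lambda_i\mathrm{FDR}_{t_i}\Big)\ge\mathbb E\max_i\Gamma_i .$$

Averaging (8) with the weights $\lambda_i$ yields $C^*-\epsilon\ge\kappa\,\mathbb E\max_i\Gamma_i$. Now let the points $1/s_i$ become dense in $(0,1]$. Since $\mathbb E\max_{[0,1]}W=\sqrt{2/\pi}$, the right side tends to $C^*$. This is a contradiction.

**Part (b).** Put $\epsilon=n^{-1/2}$. Define $P'$ by keeping the law of $X$ and the laws of $Y$ given $(X,N)$, and replacing $\eta$ by $\eta+\epsilon\eta(1-\eta)$. On $\mathcal G$, only the calibration labels distinguish $P'$ from $P$. So the likelihood ratio $\Lambda$ on $\mathcal G$ satisfies
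$$\mathbb E\Lambda^2=\big(1+\epsilon^2\,\mathbb E[\eta(S)(1-\eta(S))]\big)^n\le e^{1/4}.$$

Under $P'$, the FDR at time $t$ is $\mathbb E[\Lambda(e_t+\epsilon v_t)]$, which is at most $q$ by assumption. By the Cauchy–Schwarz inequality,
$$
\epsilon\sigma^2\le\mathbb E\big[\Lambda\{q-e_t+\epsilon(\sigma^2-v_t)\}\big]\le e^{1/8}\sqrt{2\,\mathbb ED_t}.
$$
Letting $t\to\infty$ in Lemma A5 gives $\sigma^4/n\le C\Delta_m$. Finally, $\sigma>0$ because $\eta$ is continuous at $u^*$ and $0<\eta^*<1$. ∎

### B.6 Proof of Theorem 11

The sets are nested because $\alpha_t$ is nondecreasing. Fix a horizon $T\ge m$, and break ties among the $V_i$ at random. Put $I_j=1+\#\{i\le n:V_i<V_{n+j}\}$. By monotonicity, $Y_{n+j}\le c_j$ implies $\tilde p_j\ge I_j/(n+1)$, however $c_j$ was chosen. Define
$$M(t,\ell)=\frac{n+1}{t\ell}\,\#\{j\le t:I_j\le\ell\}-1,\qquad \ell_0=\lceil\alpha_0(n+1)\rceil .$$
The release condition gives
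$$\max_{t\le T}\mathrm{FDP}_t\le\frac q\lambda\Big(1+\max_{m\le t\le T,\ \ell_0\le\ell\le n+1}|M(t,\ell)|\Big).$$

All orderings of the pooled scores are equally likely. So a given value of $(I_1,\dots,I_T)$ has probability $n!\prod_gO_g!/(n+T)!$, where $O_g$ counts the coordinates equal to $g$. This law is invariant under permutations of the test indices, and also under permutations of the $n+1$ possible values.

The first invariance makes $\max_\ell|M(t,\ell)|$ a backward submartingale in $t$. The second makes $M(m,\ell)$ a backward martingale in $\ell$. Two applications of Doob's $L^2$ inequality give
$$\Big\|\max_{t,\ell}|M(t,\ell)|\Big\|_2\le4\|M(m,\ell_0)\|_2 .$$

Put $\alpha=\ell_0/(n+1)$. The indicators $\mathbf 1\{I_j\le\ell_0\}$ have mean $\alpha$ and pairwise covariance $\alpha(1-\alpha)/(n+2)$. Hence $\|M(m,\ell_0)\|_2^2\le(1/m+1/n)/\alpha_0$. By the choice of $\lambda$, we get $\mathbb E\max_{t\le T}\mathrm{FDP}_t\le q$. For an infinite stream, let $T\to\infty$.

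For the last assertion, choose $s\in[m,t]$ with $\alpha_t=\hat\alpha_s$. Then $G_s(\alpha_t)\ge\alpha_t/q'$, and the hypotheses give
$$G_t(\alpha_t)\ge\alpha_t/q'-\alpha_t(1/q'-\lambda/q)=\lambda\alpha_t/q .$$
So the set with cutoff $\alpha_t\ge\hat\alpha_t$ is released at time $t$, and it contains the offline selection. ∎
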